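\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fn}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\UU}{\mathcal{U}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\Large Ranking after Regression Adjustment:\\[1mm]
Up to a Constant, Gaussian Errors Are the Worst Case}

\bigskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Institutions are often ranked by their residuals in a linear model, although the ranks of interest are those of the unobserved errors. We determine how well these ranks can be recovered when nothing is known about the error distribution. For every design with $n$ units and $p$ parameters, including an intercept, the minimax sum of squared ranking errors equals $n^2(p-1)$ up to a universal factor, and Gaussian errors already force this order. No moments, density, symmetry or leverage conditions are needed. The upper bound comes from a Dvoretzky--Kiefer--Wolfowitz inequality for linear models: the $n$ distribution functions of the responses can be estimated with total squared Kolmogorov error of order $p$. A variant based on convex optimisation loses at most a factor of order $\log^2 n$. For single units the conclusion is false. A unit with the smallest possible leverage may be impossible to rank.
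\end{abstract}

\section{Introduction}

League tables of hospitals or service areas are rarely based on raw outcomes. One first tries to remove the influence of circumstances for which the units are not responsible. The usual model is
\begin{equation}
\label{eq:model}
 Y_i \ = \ \mu_i + \eps_i \quad\text{for } 1\le i\le n .
\end{equation}
Here $\mu_i$ is the effect of the covariables of unit $i$, and $\eps_i$ is its adjusted performance. The vector $\mu$ is an unknown element of a given space $V\subset\R^n$, the column space of the design matrix. Throughout, $n\ge2$, $\dim V=p$, and $V$ contains $\one=(1,\dots,1)^\top$. The quantities of interest are the ranks
\[
 R_i \ = \ \sum_{j=1}^n 1_{[\eps_j\le\eps_i]} .
\]
In practice one reports the ranks $\hat R_i$, defined in the same way, of the residuals $Y_i-\hat\mu_i$ from some fit $\hat\mu\in V$.

D\"umbgen (2016) analysed this practice for least squares. Let $H$ be the orthogonal projection onto $V$, and let $\eta=\max_iH_{ii}$ be the maximal leverage. For i.i.d.\ Gaussian errors, which he calls a best case scenario, he obtained an exact formula for the mean squared ranking error and the expansion
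\begin{equation}
\label{eq:Duembgen}
 \Ex(\hat R_i-R_i)^2 \ = \ \frac{n^2(H_{ii}-1/n)}{2\sqrt3\,\pi}+O\bigl(n\eta^{1/2}+n^2\eta^2\bigr).
\end{equation}
The leading terms add up to $n^2(p-1)/(2\sqrt3\,\pi)$. He also gave a heuristic extension to errors with finite variance and a bounded, uniformly continuous density.

This leaves open how well the units can be ranked, by any method, outside such a scenario. There are reasons for pessimism. A group of units may have nearly identical performances, so that a tiny error in $\hat\mu$ scrambles their order. There may be many such groups, on different scales and at unknown places. At the same time the errors may have heavy tails, and the design may contain points of high leverage.

In Section~\ref{sec:Results} we show that all these difficulties together cost only a constant factor in the total ranking error. We also show that there is no such statement for single units. Section~\ref{sec:Estimator} describes the estimator and the inequality for Rademacher processes on which it rests. Section~\ref{sec:Convex} presents a version which requires only linear and quadratic programs. The proofs are collected in Section~\ref{sec:Proofs}.

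\section{Ranking errors without distributional assumptions}
\label{sec:Results}

We write $\|\cdot\|$ for the supremum norm of functions and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes universal constants whose value may change from line to line. We make no attempt to optimise them.

Let the $\eps_i$ be independent with arbitrary distribution functions $F_i$, so that $Y_i$ has distribution function $G_i=F_i(\cdot-\mu_i)$. Fix any distribution function $F$ and put
\[
 \Delta \ := \ \sum_{i=1}^n\|F_i-F\|^2 .
\]
For i.i.d.\ errors we take $F=F_1$, and then $\Delta=0$. For $m\in V$ and an index set $J$, let $\Fn_{m,J}$ be the empirical distribution function of $(Y_i-m_i)_{i\in J}$. We omit $J$ if $J=\{1,\dots,n\}$. Any fit $\hat\mu$ yields estimators
\[
 \hat G_i \ := \ \Fn_{\hat\mu}(\cdot-\hat\mu_i)
\]
of the $G_i$, and its residual ranks are $\hat R_i=n\hat G_i(Y_i)$. Our main result is the following.

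\begin{Theorem}
\label{thm:upper}
There is an estimator $\hat\mu\in V$, depending only on $Y$ and $V$, such that for all $\mu\in V$, all $F_1,\dots,F_n,F$ and all $x\ge0$, with probability at least $1-e^{-x}$,
\[
 \sum_{i=1}^n\|\hat G_i-G_i\|^2+\frac1{n^2}\sum_{i=1}^n(\hat R_i-R_i)^2
 \ \le \ C\,(p+\Delta+x).
\]
\end{Theorem}

For $p=1$ and $\Delta=0$ this is, apart from constants, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). The next theorem shows that the order is correct for each individual design.

\begin{Theorem}
\label{thm:minimax}
For i.i.d.\ standard Gaussian errors and any estimator $\tilde R_i=\tilde R_i(Y)$,
\[
 \sup_{\mu\in V}\Ex(\tilde R_i-R_i)^2 \ \ge \ \frac{n^2(H_{ii}-1/n)}{4\pi}.
\]
Moreover, for every $V$,
\[
 \frac{n^2(p-1)}{4\pi} \ \le \ \inf_{\tilde R}\,\sup_{\mu,F}\ \Ex\sum_{i=1}^n(\tilde R_i-R_i)^2 \ \le \ C\,n^2(p-1),
\]
where the errors are i.i.d.\ with arbitrary distribution function $F$. The lower bound holds already for the standard Gaussian $F$.
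\end{Theorem}

In the absence of ties this says that a Spearman correlation of $1-O(p/n)$ between the reported and the true league table can always be achieved.

\paragraph{A simple example.}
Least squares does not have this property, even for the most benign designs. Consider simple linear regression with $n\ge7$ equispaced design points, so that $|H_{ij}|<1/2$ for all $i,j$. Let each error be uniform on $[0,\delta]$ or on $[1,2]$, with probability $1/2$ each. Condition on the set of units with small errors, on the large errors, and on the event that the number $N$ of small errors is at most $n-2$.

As $\delta\to0$, the residuals converge to those obtained by replacing the small errors with $0$. These limits are almost surely distinct. For two small errors this holds because the limiting estimation error of the slope is nonzero, and otherwise because $1-H_{jj}+H_{ij}>0$. So in the limit $\hat R$ does not depend on the small errors, whose true ranks are a uniformly random permutation of $1,\dots,N$. The limiting risk is therefore at least
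\[
 \Ex\bigl(N(N^2-1)1_{[N\le n-2]}\bigr)/12 \ \sim \ n^3/96 ,
\]
whereas Theorem~\ref{thm:upper} gives $Cn^2$.

\paragraph{Leverage.}
In view of \eqref{eq:Duembgen} one might hope for a distribution-free bound $Cn^2H_{ii}$, or at least $Cn^2\eta$, for each unit. No method achieves this, even if $F$ is known.

\begin{Theorem}
\label{thm:single}
For all sufficiently large $k$ and $n=k2^k+1$, there are a space $V$ with $H_{11}=1/n$ and $\eta\le1/k$, and a mixture $F$ of two centred Gaussian distributions, such that for i.i.d.\ errors with distribution $F$,
\[
 \inf_{\tilde R_1}\,\sup_{\mu\in V}\ \Ex(\tilde R_1-R_1)^2 \ \ge \ n^2/200 .
\]
\end{Theorem}

For the same design and Gaussian errors, \eqref{eq:Duembgen} gives $o(n^2)$. Thus the overall quality of a league table can be guaranteed without distributional assumptions, but the position of a particular unit cannot.

\paragraph{Fitted values and misspecified models.}
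Let the errors be i.i.d., and let
\[
 Q_F(t) \ := \ \|F(\cdot+t)-F\|
\]
be L\'evy's concentration function. It is even, subadditive, and nondecreasing on $[0,\infty)$. With $v=\hat\mu-\mu$ we have $\|\hat G_i-G_i\|=\|\Fn_{\hat\mu}-F(\cdot+v_i)\|$. If $j$ minimises this quantity, then $Q_F(v_i-v_j)\le2\|\hat G_i-G_i\|$. Hence, with probability at least $1-e^{-x}$,
\begin{equation}
\label{eq:Levy}
 \inf_{c\in\R}\ \sum_{i=1}^nQ_F(\hat\mu_i-\mu_i-c)^2 \ \le \ C(p+x).
\end{equation}
For instance, if $\Pr(|\eps_1|\le1)\ge\alpha$, then $Q_F(t)\ge\alpha\min(|t|,1)/3$. So for some $c$,
\begin{equation}
\label{eq:inliers}
 \sum_{i=1}^n\min\{(\hat\mu_i-\mu_i-c)^2,1\} \ \le \ C(p+x)/\alpha^2 .
\end{equation}

If the true regression vector $\mu^o$ lies outside $V$, Theorem~\ref{thm:upper} applies with any $\mu\in V$ and $\Delta=\sum_iQ_F(\mu^o_i-\mu_i)^2$. Since $G_i(Y_i)=F(Y_i-\mu^o_i)$, a bound of the same form holds for the ranks of the true errors $Y_i-\mu^o_i$. Each unit contributes at most $1$ to $\Delta$, however badly the model describes it.

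\paragraph{Related work.}
The classical theory of residual empirical processes (Koul 1969, Loynes 1980, Mammen 1996) gives finer expansions, but it is asymptotic and needs smooth error distributions and conditions on the design. D\"umbgen, Samworth and Schuhmacher (2011) prove consistency for arbitrary designs with $p/n\to0$ under a first moment condition. The rate $p/\alpha^2$ in \eqref{eq:inliers} was obtained by d'Orsi, Novikov and Steurer (2021) for Huber's estimator and untruncated loss. For fixed designs they assume symmetric errors and a well-spread column space, and their estimator is tuned to one given scale. For recent work on finite-sample adaptation to unknown noise see Compton and Schramm (2026).

Our construction belongs to the tradition of estimators built from tests. Baraud, Birg\'e and Sart (2017) treat regression under Hellinger loss, with shape or entropy conditions on the error density and with logarithmic factors. Baraud (2021) develops a general scheme for other losses, in which the risk is controlled by the complexity of an empirical process. Bounding that complexity, for all $F$ and $V$ and without logarithms, is the main task here. We are not aware of an earlier result of the form of Theorem~\ref{thm:upper}.

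\section{Construction of the estimator}
\label{sec:Estimator}

Split the units in any fixed way into two halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. One half, $J$, is used to learn the error distribution. The other half, $I$, is then fitted.

\paragraph{Step 1: The error distribution up to a shift.}
Let $\MM\subset V$ be a set of candidates. For Theorem~\ref{thm:upper} we take $\MM=V$. For $m,m'\in\MM$ let $c$ be the sample median of $(m_i-m_i')_{i\in J}$, and consider the two sets
\begin{equation}
\label{eq:halves}
 \{i\in J: m_i-m_i'\ge c\}\quad\text{and}\quad\{i\in J: m_i-m_i'\le c\}.
\end{equation}
Let $S(m)$ be the maximum of $\|\Fn_{m,J'}-\Fn_{m,J}\|$ over all $m'\in\MM$ and both sets $J'$ in \eqref{eq:halves}. Choose a minimiser $\tilde m$ of $S$ on $\MM$ and put $\tilde F:=\Fn_{\tilde m,J}$. This is a variant of minimum distance from independence (Manski 1983), related to regression depth (Rousseeuw and Hubert 1999).

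\begin{Lemma}
\label{lem:pilot}
With probability at least $1-e^{-x}$ the following holds simultaneously for all $\MM\subset V$, all $m^*\in\MM$ and all distribution functions $F^*$. There is a $c\in\R$ with
\[
 \|\tilde F-F^*(\cdot+c)\| \ \le \ C\sqrt{\frac{p+x}{\#J}}+\frac6{\#J}\sum_{i\in J}\|G_i-F^*(\cdot-m_i^*)\| .
\]
\end{Lemma}

\paragraph{Step 2: Tests based on shortest intervals.}
A shift is most easily detected where the distribution is most concentrated. For $0<u\le1$ let $[a_u,b_u]$ be the leftmost among the shortest closed intervals with $\tilde F$-mass at least $u$. For $y\in\R$ and $0\le z\le1$ define
\begin{align*}
 g(y,z) \ &:= \ \int_0^z\bigl(1_{[y<a_u]}-\tilde F(a_u-)\bigr)\,du ,\\
 g(y,-z) \ &:= \ \int_0^z\bigl(\tilde F(b_u)-1_{[y\le b_u]}\bigr)\,du .
\end{align*}
Write $Q=Q_{\tilde F}$, and let $\psi$ be the odd function with
\[
 \psi(t) \ := \ \inf_{s>0}Q(s)\max(1,t/s)\quad\text{for }t>0 .
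\]
Since $Q(t)\le\lceil t/s\rceil Q(s)$, we have $Q/2\le|\psi|\le Q$. Moreover,
\begin{equation}
\label{eq:psi}
 \psi\text{ is odd and nondecreasing, and }\psi(t)/t\text{ is nonincreasing in }t>0 .
\end{equation}
Let $\hat m$ be a minimiser over $m\in V$ of
\[
 T(m) \ := \ \sup_{v\in V}\ \sum_{i\in I}\Bigl(g\bigl(Y_i-m_i,\psi(v_i)\bigr)-\psi(v_i)^2/8\Bigr),
\]
and put $\tilde G_i:=\tilde F(\cdot-\hat m_i)$ for $i\in I$.

To analyse $T$ we need the local complexity of the set of vectors $\psi(v)=(\psi(v_i))_i$, $v\in V$. The function $\psi$ may jump at $0$ and may behave differently on arbitrarily many scales. So the contraction principle does not apply, and a direct Vapnik--Chervonenkis argument loses a logarithm. The next lemma, which is the core of the paper, says that $\psi(V)$ nevertheless obeys the same bound as a linear space. Here and below $\xi=(\xi_i)_i$ is a vector of independent random signs.

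\begin{Lemma}
\label{lem:key}
Let $V$ be any subspace of $\R^n$ of dimension at most $p$, where $p\ge1$, and let $\psi:\R\to\R$ satisfy \eqref{eq:psi}. For $r>0$ put
\[
 M_r \ := \ \sup\bigl\{\xi^\top\psi(v): v\in V,\ |\psi(v)|\le r\bigr\}.
\]
Then $\Ex\exp(\theta M_r)\le\exp\bigl(C(p+\theta^2r^2)\bigr)$ for all $\theta>0$. In particular, $\Ex M_r\le Cr\sqrt p$.
\end{Lemma}

\begin{Lemma}
\label{lem:fit}
Suppose that Step 2 is carried out with a nonrandom, finitely supported $\tilde F$, and fix $m^*\in V$. With probability at least $1-e^{-x}$,
\[
 \sum_{i\in I}\|\tilde G_i-G_i\|^2 \ \le \ C\Bigl(p+x+\sum_{i\in I}\|\tilde F(\cdot-m_i^*)-G_i\|^2\Bigr).
\]
\end{Lemma}

\paragraph{Step 3: A single fit.}
Repeat Steps 1 and 2 with $I$ and $J$ interchanged, so that $\tilde G_i$ is defined for all $i$. Finally, let $\hat\mu$ minimise
\[
 \sum_{i=1}^n\|\Fn_m(\cdot-m_i)-\tilde G_i\|^2
\]
over $m\in V$.

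For given data, each of the three criteria takes only finitely many values, so minimisers exist. The criteria are semialgebraic in $(Y,m)$, so the minimisers can be chosen as semialgebraic, hence measurable, functions of the data they use.

\section{An alternative based on convex optimisation}
\label{sec:Convex}

We do not know how to compute the estimator of Section~\ref{sec:Estimator} efficiently when $p$ is large. At a logarithmic price one can use weighted regression quantiles (Koenker and Bassett 1978) and a sum of losses of the type introduced by Huber (1964). The weights serve to cap the leverages. Their existence is due to Cohen et al.\ (2015), and we prove the version we need.

\begin{Lemma}
\label{lem:weights}
For any index set $I$ and $h\in(0,1]$ there are weights $w_i\in[0,1]$, $i\in I$, with two properties. At most $8p/h$ of them differ from $1$, and the orthogonal projection onto $\{(w_iv_i)_{i\in I}:v\in V\}$ has all diagonal entries at most $h$. For an integer design matrix and rational $h$ they can be found in polynomial time.
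\end{Lemma}

Let $L:=2+\log n$. Let $c_0>0$ be a small and $C_1$ a large universal constant, both specified in the proofs. Denote by $w_i(I,u)$ the weights for $h=c_0u^2/L$, and put
\[
 u_* \ := \ \sqrt{48pL/(c_0n)},\qquad
 \UU \ := \ \{2^{-k}:k\ge1,\ 2^{-k}\ge C_1u_*\}.
\]
Call the two halves $J_0$ and $I$.

\paragraph{Step 1$'$.}
For $\gamma\in\{1/n,\dots,(n-1)/n\}$ let $m_\gamma\in V$ minimise
\[
 \sum_{i\in J_0}w_i(J_0,u_*)\,\rho_\gamma(Y_i-m_i),
 \quad\text{where }\rho_\gamma(t)=t\,(\gamma-1_{[t<0]}).
\]
Obtain $\tilde F$ from Step 1 with these $n-1$ candidates and $J=\{i\in J_0:w_i(J_0,u_*)=1\}$.

\paragraph{Step 2$'$.}
For $u\in\UU$ let $s_u:=b_u-a_u$. Let $\chi_u$ be the function which is $0$ up to $a_u-s_u$, is $1$ from $b_u+s_u$ on, and is linear in between. Let $\Lambda_u$ be an antiderivative of $\chi_u-\int\chi_u\,d\tilde F$. Choose $\hat m\in V$ to minimise the convex, piecewise quadratic function
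\[
 \sum_{u\in\UU}\ \sum_{i\in I}w_i(I,u)\,\frac u{s_u}\,\Lambda_u(Y_i-m_i),
\]
and put $\tilde G_i:=\tilde F(\cdot-\hat m_i)$ for $i\in I$. Then interchange the two halves. If $\UU$ is empty or some $s_u$ vanishes, return arbitrary distribution functions.

\medskip
Apart from the weights, which do not depend on $Y$, and polynomially many comparisons, this requires fewer than $2n$ linear programs and two convex quadratic programs, all of polynomial size.

\begin{Theorem}
\label{thm:convex}
Let the errors be i.i.d.\ with any continuous distribution function. For every $V$, the estimators $\tilde G_i$ from Steps 1$'$ and 2$'$ and $\tilde R_i:=n\tilde G_i(Y_i)$ satisfy
\[
 \Ex\sum_{i=1}^n\|\tilde G_i-G_i\|^2+\frac1{n^2}\,\Ex\sum_{i=1}^n(\tilde R_i-R_i)^2 \ \le \ C\,p\log^2n .
\]
\end{Theorem}

\section{Technical arguments}
\label{sec:Proofs}

We use four standard tools.

\medskip\noindent
(A) \emph{Contraction and symmetrisation} (Ledoux and Talagrand 1991, Theorem 4.12 and inequality (4.20) in its proof). Let $0\in\TT\subset\R^n$, and let $Z_i$ be functions with $Z_i(0)=0$ and Lipschitz constants $L_i$. Then
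\[
 \Ex\sup_{t\in\TT}\sum_i\xi_iZ_i(t_i) \ \le \ \Ex\sup_{t\in\TT}\sum_i\xi_iL_it_i .
\]
If the $Z_i$ are random and independent, the $L_i$ are nonrandom, and $\Psi$ is convex and nondecreasing on $[0,\infty)$, then
\[
 \Ex\Psi\Bigl(\sup_{t\in\TT}\sum_i\bigl(Z_i(t_i)-\Ex Z_i(t_i)\bigr)\Bigr)
 \ \le \ \Ex\Psi\Bigl(2\sup_{t\in\TT}\sum_i\xi_iL_it_i\Bigr).
\]

\noindent
(B) \emph{Concentration} (Boucheron, Lugosi and Massart 2013, Theorem 6.7 and its proof). If $M=\max_{t\in\TT}\xi^\top t$ for a finite set $\TT$ of vectors of norm at most $r$, then $\Ex e^M\le\exp(\Ex M+Cr^2)$.

\medskip\noindent
(C) \emph{Monotone images of $V$.} If $g_i:\R\to[-b_i,b_i]$ are nondecreasing functions, then
\[
 \Ex\sup_{v\in V}\sum_i\xi_ig_i(v_i) \ \le \ C\sqrt p\,|b| .
\]
This is the entropy bound for VC-subgraph classes with envelope $b$ (van der Vaart and Wellner 1996, Theorem 2.6.7 and Corollary 2.2.8), because the class has VC dimension at most $p$. Indeed, suppose that a set of more than $p$ indices is shattered. It supports a vector $a\ne0$ with $a\perp V$. If $v,v'\in V$ realise the pattern $\{i:a_i>0\}$ and its complement, then $a^\top(v-v')>0$, a contradiction.

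\medskip\noindent
(D) \emph{A uniform law.} For a fixed index set $J$, with probability at least $1-e^{-x}$,
\[
 \sup_{v,m\in V}\ \Bigl|\sum_{i\in J:\,v_i\ge0}\bigl(1_{[Y_i\le m_i]}-G_i(m_i)\bigr)\Bigr|
 \ \le \ C\sqrt{(p+x)\,\#J}.
\]
To see this, symmetrise and write $1_{[v_i\ge0]}1_{[Y_i\le m_i]}=(1_{[v_i\ge0]}+1_{[Y_i\le m_i]}-1)^+$. Then (A) and (C) bound the expectation by $C\sqrt{p\,\#J}$, and the bounded differences inequality gives the tail. By right-continuity and $\one\in V$, the supremum may be restricted to a countable set.

\begin{proof}[\bf Proof of Lemma~\ref{lem:pilot}]
We work on the event in (D). Let $\delta\,\#J$ be the bound there, and put
\[
 \alpha \ := \ \delta+\frac1{\#J}\sum_{i\in J}\|G_i-F^*(\cdot-m_i^*)\| .
\]
Let $J'$ be $J$ or any set of the form \eqref{eq:halves}. Then $\#J'\ge\#J/2$, and $J'=\{i\in J:v_i\ge0\}$ for some $v\in V$. Hence for all $m\in V$ and $y\in\R$,
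\begin{equation}
\label{eq:pilot}
 \Bigl|\Fn_{m,J'}(y)-\frac1{\#J'}\sum_{i\in J'}F^*(y+m_i-m_i^*)\Bigr| \ \le \ 2\alpha .
\end{equation}
Taking $m=m^*$ shows that $S(\tilde m)\le S(m^*)\le4\alpha$. Now let $c$ be the median of $(\tilde m_i-m_i^*)_{i\in J}$, and let $J'=\{i\in J:\tilde m_i-m_i^*\ge c\}$. By \eqref{eq:pilot} and monotonicity of $F^*$,
\[
 \tilde F(y) \ \ge \ \Fn_{\tilde m,J'}(y)-4\alpha \ \ge \ F^*(y+c)-6\alpha .
\]
The other set in \eqref{eq:halves} gives $\tilde F(y)\le F^*(y+c)+6\alpha$.
\end{proof}

For Lemma~\ref{lem:key} we construct a random ellipsoid on which the supremum is easy to bound, and which contains any given $v$ with probability at least $e^{-C(p+r^2)}$. Bounding a family through the chance that each member survives a random experiment is an idea of Clarkson and Shor (1989). The trace computation below adapts the one of Cohen et al.\ (2015) for uniformly sampled rows. Deterministic leverage weights for non-homogeneous losses were used by Jambulapati et al.\ (2024), whose sparsification bounds involve logarithmic factors and a lower growth condition.

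\begin{proof}[\bf Proof of Lemma~\ref{lem:key}]
Replacing $\psi$ with $\theta\psi$ and $r$ with $\theta r$, we may assume that $\theta=1$. Put $q:=p+r^2$. By monotone convergence it suffices to show that $\Ex e^M\le e^{Cq}$ for $M=\max_{v\in\TT}\xi^\top\psi(v)$, where $\TT$ is a finite subset of $\{v\in V:|\psi(v)|\le r\}$. Without affecting $M$ or \eqref{eq:psi}, we may modify $\psi$ to be linear near $0$ and constant near $\pm\infty$.

\emph{A mixture representation.} For $y\ge0$ let $\phi(y):=\inf_{s>0}\psi(s)^2(1+y/s^2)$. By \eqref{eq:psi} we have $|\psi(t)|\le\psi(s)\max(1,|t|/s)$, and so
\[
 \psi(t)^2 \ \le \ \phi(t^2) \ \le \ 2\psi(t)^2 .
\]
The function $\phi$ is concave, nondecreasing and bounded, and $\phi(y)=O(y)$ as $y\to0$. Hence $\phi(y)=\int\min(y,s)\,(-d\phi')(s)$. Substituting $\lambda=1/s$ we get
\[
 \phi(y) \ = \ \int\min(\lambda y,1)\,\nu(d\lambda)
\]
for a finite measure $\nu$ on $(0,\infty)$.

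\emph{The random ellipsoid.} Write $V=\{D\beta\}$, where $D$ has orthonormal columns and rows $d_i^\top$. Indices with $d_i=0$ may be discarded. Choose $\kappa>0$ with $\kappa|v|^2\le q$ for all $v\in\TT$. Let $\Pi$ be a Poisson process of points $(i,\lambda)$, independent of $\xi$, with intensity $\nu(d\lambda)$ for each $i$. Put
\[
 A \ := \ \kappa\,\mathrm{Id}+\sum_{(i,\lambda)\in\Pi}\lambda\,d_id_i^\top ,
 \qquad h_i \ := \ d_i^\top A^{-1}d_i .
\]
We say that $\Pi$ \emph{captures} $v=D\beta$ if $\beta^\top A\beta\le9q$ and $\sum_i\phi(h_i)\le16q$. We claim that
\begin{equation}
\label{eq:capture}
 \Pr(\Pi\text{ captures }v) \ \ge \ e^{-2q}/2\quad\text{for each }v\in\TT .
\end{equation}

The region $\{(i,\lambda):\lambda v_i^2>1\}$ has total intensity at most $\sum_i\phi(v_i^2)\le2q$. So it contains no point of $\Pi$ with probability at least $e^{-2q}$. Let $\Ex'$ denote expectation given this event. Under it, $\Pi$ is a Poisson process on the complementary region. First,
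\[
 \Ex'\sum_{(i,\lambda)\in\Pi}\lambda v_i^2 \ \le \ \sum_i\phi(v_i^2) \ \le \ 2q .
\]
Second, $\sum_{(i,\lambda)\in\Pi}\lambda h_i=\mathrm{trace}(\mathrm{Id}-\kappa A^{-1})\le p$, and adding a point $(i,\lambda)$ to $\Pi$ turns $h_i$ into $h_i/(1+\lambda h_i)$. Mecke's equation (Last and Penrose 2018, Theorem 4.1) states that $\Ex\sum_{z\in\Pi}f(z,\Pi)$ is the integral of $\Ex f(z,\Pi+\delta_z)$ with respect to the intensity, for any measurable $f\ge0$. Thus
\begin{align*}
 p \ &\ge \ \sum_i\int_{\lambda v_i^2\le1}\Ex'\frac{\lambda h_i}{1+\lambda h_i}\,\nu(d\lambda)
 \ \ge \ \frac12\sum_i\int_{\lambda v_i^2\le1}\Ex'\min(\lambda h_i,1)\,\nu(d\lambda)\\
 &\ge \ \frac12\Bigl(\Ex'\sum_i\phi(h_i)-2q\Bigr),
\end{align*}
so that $\Ex'\sum_i\phi(h_i)\le4q$. Since $\beta^\top A\beta=\kappa|v|^2+\sum_{(i,\lambda)\in\Pi}\lambda v_i^2$, Markov's inequality shows that each of the two requirements for capture fails with conditional probability at most $1/4$. This proves \eqref{eq:capture}.

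\emph{The supremum over one ellipsoid.} Fix a realisation of $\Pi$ which captures some $v\in\TT$, and let $M_\Pi$ be the maximum of $\xi^\top\psi(v)$ over the captured $v\in\TT$. Put $\sigma_i:=\sqrt{h_i}$ and $b_i:=\psi(\sigma_i)$, so that $|b|^2\le16q$. Let $g_i$ be $\psi$ truncated at $\pm b_i$. The function $\psi-g_i$ vanishes on $[-\sigma_i,\sigma_i]$. It has Lipschitz constant $b_i/\sigma_i$, because
\[
 0 \ \le \ \psi(t')-\psi(t) \ \le \ (t'-t)\,\psi(t)/t \ \le \ (t'-t)\,b_i/\sigma_i
 \quad\text{for }t'>t\ge\sigma_i .
\]
We apply (C) to the $g_i$ and (A) to the $\psi-g_i$, and obtain
\begin{align*}
 \Ex_\xi M_\Pi \ &\le \ C\sqrt p\,|b|+\Ex_\xi\sup_{\beta^\top A\beta\le9q}\ \sum_i\xi_i\frac{b_i}{\sigma_i}\,d_i^\top\beta\\
 &\le \ C\sqrt p\,|b|+3\sqrt q\,\Bigl(\sum_i\frac{b_i^2h_i}{\sigma_i^2}\Bigr)^{1/2} \ \le \ Cq .
\end{align*}
By (B), $\Ex_\xi\exp(M_\Pi)\le e^{Cq}$.

\emph{Averaging.} Put $M_\Pi=-\infty$ if nothing is captured. For fixed $\xi$, apply \eqref{eq:capture} to a vector $v$ at which $M$ is attained. This gives $e^M\le2e^{2q}\,\Ex_\Pi\exp(M_\Pi)$, and Fubini's theorem yields $\Ex e^M\le e^{Cq}$. The bound for $\Ex M_r$ follows from Jensen's inequality with $\theta=\sqrt p/r$.
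\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:fit}]
We start from the deterministic inequality
\begin{equation}
\label{eq:separation}
 g\bigl(y-t,\psi(t)\bigr)+g\bigl(y,-\psi(t)\bigr) \ \ge \ \psi(t)^2/2\quad\text{for all }y,t\in\R .
\end{equation}
It is trivial for $t=0$ and invariant under $(y,t)\mapsto(y-t,-t)$, so let $t>0$. The left side equals
\[
 \int_0^{\psi(t)}\bigl(1_{[y-t<a_u]}-1_{[y\le b_u]}+\tilde F(b_u)-\tilde F(a_u-)\bigr)\,du .
\]
If $u<Q(t)$, some half-open interval of length $t$ has $\tilde F$-mass greater than $u$. Hence
\begin{equation}
\label{eq:short}
 b_u-a_u \ < \ t\quad\text{whenever }u<Q(t),\ t>0 .
\end{equation}
In that case $y\le b_u$ implies $y-t<a_u$, so the integrand is at least $u$. As $\psi(t)\le Q(t)$, this proves \eqref{eq:separation}.

In the rest of this proof all vectors are restricted to $I$. Let $\hat v:=\hat m-m^*$. Insert $\hat v$ in the supremum defining $T(\hat m)$, and $-\hat v$ in the one defining $T(m^*)$. By \eqref{eq:separation},
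\[
 |\psi(\hat v)|^2/4 \ \le \ T(\hat m)+T(m^*) \ \le \ 2T(m^*).
\]
With $\alpha_i:=\|\tilde F(\cdot-m_i^*)-G_i\|$ we have $\|\tilde G_i-G_i\|\le2|\psi(\hat v_i)|+\alpha_i$. So it remains to bound $T(m^*)$.

The functions $Z_i:=g(Y_i-m_i^*,\cdot)$ on $[-1,1]$ are independent, $1$-Lipschitz and vanish at $0$. Also $|\Ex Z_i(z)|\le\alpha_i|z|\le z^2/16+4\alpha_i^2$. Therefore $T(m^*)\le\Gamma+4\sum_{i\in I}\alpha_i^2$, where
\[
 \Gamma \ := \ \sup_{v\in V}\Bigl(\sum_{i\in I}(Z_i-\Ex Z_i)(\psi(v_i))-|\psi(v)|^2/16\Bigr).
\]
Split $V$ into the sets $\{j-1\le|\psi(v)|^2<j\}$, $j\ge1$. By (A) and Lemma~\ref{lem:key}, whose constant we call $C_0$,
\[
 \Ex e^{\theta\Gamma} \ \le \ \sum_{j\ge1}e^{-\theta(j-1)/16}\,\Ex\exp\bigl(2\theta M_{\sqrt j}\bigr)
 \ \le \ e^{C_0p}\sum_{j\ge1}e^{4C_0\theta^2j-\theta(j-1)/16}.
\]
For $\theta=1/(128C_0)$ the last series is a finite universal constant. By Markov's inequality, $\Gamma\le C(p+x)$ with probability at least $1-e^{-x}$.
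\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
Put $B:=p+\Delta+x$. Both halves have at least $n/3$ elements. Apply Lemma~\ref{lem:pilot} with $m^*=\mu$ and $F^*=F$. By the Cauchy--Schwarz inequality, with probability at least $1-e^{-x}$ there is a $c$ with $\|\tilde F-F(\cdot+c)\|\le C\sqrt{B/n}$. Both $\tilde F$ and $c$ depend only on $(Y_i)_{i\in J}$. Conditionally on these data, apply Lemma~\ref{lem:fit} with $m^*=\mu+c\one$, noting that
\[
 \|\tilde F(\cdot-m_i^*)-G_i\| \ \le \ C\sqrt{B/n}+\|F_i-F\| .
\]
Doing the same for the other half, we find that $\sum_{i=1}^n\|\tilde G_i-G_i\|^2\le CB$ with probability at least $1-4e^{-x}$.

By (D), $\|\Fn_\mu-F\|\le C\sqrt{B/n}$ with probability at least $1-e^{-x}$. Then $G_i^*:=\Fn_\mu(\cdot-\mu_i)$ satisfies $\sum_i\|G_i^*-G_i\|^2\le CB$. On the intersection of these events, the definition of $\hat\mu$ gives
\[
 \sum_i\|\hat G_i-\tilde G_i\|^2 \ \le \ \sum_i\|G_i^*-\tilde G_i\|^2 \ \le \ CB .
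\]
So $\sum_i\|\hat G_i-G_i\|^2$ and $\sum_i\|\hat G_i-G_i^*\|^2$ are both at most $CB$. The bound for the ranks follows from $\hat R_i-R_i=n(\hat G_i-G_i^*)(Y_i)$. Finally, replace $x$ with $x+\log5$ and use $p\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:minimax}]
For $p=1$ the ranks of the $Y_i$ are the true ranks. For $p\ge2$ the upper bound follows by integrating the tail bound of Theorem~\ref{thm:upper}.

The lower bound is an argument of van Trees type. For later use, let the $\eps_j\sim\mathcal N(0,\sigma_j^2)$ be independent with arbitrary $\sigma_j>0$. Give $\mu$ the prior $\mathcal N(0,\tau^2H)$. For $v\in V\setminus\{0\}$ put
\[
 Z \ := \ \sum_jv_j\eps_j/\sigma_j^2-v^\top\mu/\tau^2 .
\]
Then $\mathrm{Cov}(Y,Z)=v-Hv=0$, so $Z$ is independent of $Y$. Thus $\Ex(\tilde R_iZ)=0$ for every estimator with finite Bayes risk. For a centred Gaussian pair $(W,Z)$ one has $\Ex(1_{[W\ge0]}Z)=\mathrm{Cov}(W,Z)/\sqrt{2\pi\mathrm{Var}(W)}$. We use this with $W=\eps_i-\eps_j$. By the Cauchy--Schwarz inequality,
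\begin{equation}
\label{eq:lower}
 \Ex(\tilde R_i-R_i)^2 \ \ge \ \frac{(\Ex R_iZ)^2}{\Ex Z^2}
 \ = \ \frac{\Bigl(\sum_j(v_i-v_j)\big/\sqrt{2\pi(\sigma_i^2+\sigma_j^2)}\Bigr)^2}{\sum_jv_j^2/\sigma_j^2+|v|^2/\tau^2}.
\end{equation}
Now let all $\sigma_j=1$ and $v_j=H_{ji}-1/n$. Then $v\in V$, $\sum_jv_j=0$ and $v_i=|v|^2=H_{ii}-1/n$. If $v=0$ there is nothing to prove. Otherwise the right side of \eqref{eq:lower} tends to $n^2(H_{ii}-1/n)/(4\pi)$ as $\tau\to\infty$. The prior does not depend on $i$, so these bounds may be added, and $\sum_iH_{ii}=p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:single}]
Divide the units $2,\dots,n$ into $2^k$ groups of size $k$. Let $V$ consist of all vectors which are constant on each group and whose first coordinate is the mean of the $2^k$ group values. Then $v_1=n^{-1}\sum_jv_j$ for all $v\in V$, whence $H_{11}=1/n$. For $i\ge2$ we have $H_{ii}=\max_{v\in V\setminus\{0\}}v_i^2/|v|^2\le1/k$.

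Let $\sigma_1,\dots,\sigma_n$ be independent and uniform on $\{1,s\}$, where $s>1$. Given these, let the $\eps_j\sim\mathcal N(0,\sigma_j^2)$ be independent. Let $N$ be the number of $j\ge2$ with $\sigma_j=1$. Let $E$ be the event that $\sigma_1=1$ and that $\sigma_j=s$ throughout some group. Then
\[
 \Pr(E) \ = \ \bigl(1-(1-2^{-k})^{2^k}\bigr)/2 \ \ge \ (1-e^{-1})/2 .
\]
On $E$ we apply \eqref{eq:lower} conditionally on $(\sigma_j)_j$. We take $i=1$ and let $v$ be $2^k$ on such a group, $1$ at the first unit, and $0$ elsewhere. As $\tau\to\infty$ and then $s\to\infty$, the bound tends to $N^2/(4\pi)$.

For large $s$ the minimax risk is therefore at least $\Ex(N^21_E)/(4\pi)-1$. As $k\to\infty$, $N/n\to1/2$ in probability. So this is at least $(1-e^{-1}-o(1))\,n^2/(32\pi)$, which eventually exceeds $n^2/200$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:weights}]
Let $d_i^\top$, $i\in I$, be the rows of a design matrix with $p$ columns, and put $\Theta:=1+\sum_i|d_i|^2$. Let $\lambda\in(0,1]$ be a lower bound for the nonzero eigenvalues of all matrices $\sum_{i\in I'}d_id_i^\top$, $I'\subset I$. In the integer case the product of these eigenvalues is a positive integer, so $\lambda=\Theta^{-p}$ will do. Put $\zeta:=\lambda/(2\Theta)$ and
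\[
 A \ := \ \zeta^{n+1}\mathrm{Id}+\sum_iw_i^2d_id_i^\top,\qquad
 \tau_i \ := \ w_i^2\,d_i^\top A^{-1}d_i .
\]
Start with all $w_i=1$. As long as some $\tau_i$ exceeds $h/2$, halve that $w_i$. Since $\tau_i\le w_i^2\Theta\zeta^{-n-1}$, each weight is halved $O(n\log(1/\zeta)+\log(1/h))$ times. The matrix $A$ only decreases, so an index whose weight has been changed satisfies $\tau_i>h/8$ from then on. As $\sum_i\tau_i\le p$, at most $8p/h$ weights are changed.

At the end, one of the intervals $[\zeta^{j+1},\zeta^j)$, $0\le j\le n$, contains no $w_i^2$. Keep the final values of $A$ and $\tau_i$, and set all weights with $w_i^2<\zeta^{j+1}$ to zero. Let $A'$ be the sum of $w_i^2d_id_i^\top$ over the remaining indices. The operator norm of $A-A'$ is at most $\zeta^{j+1}\Theta\le\zeta^j\lambda$, while the nonzero eigenvalues of $A'$ are at least $\zeta^j\lambda$. Hence for $\beta$ in the range of $A'$,
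\[
 (w_id_i^\top\beta)^2 \ \le \ \tau_i\,\beta^\top A\beta \ \le \ 2\tau_i\,\beta^\top A'\beta \ \le \ h\,\beta^\top A'\beta .
\]
So every vector $z$ in the weighted space satisfies $z_i^2\le h|z|^2$, which is the asserted bound on the diagonal.
\end{proof}

Both steps of the convex procedure are handled by one auxiliary result.

\begin{Lemma}
\label{lem:convex}
Let $I$ be an index set, let $\UU'\subset(0,1]$ have $K$ elements, $1\le K\le n$, and let $s_u>0$ for $u\in\UU'$. Put $\omega_{iu}:=w_i(I,u)\,u/s_u$ and
\[
 N(v) \ := \ \sum_{u\in\UU'}\sum_{i\in I}\min\bigl(z_{iu}^2,\,u|z_{iu}|\bigr),
 \quad\text{where }z_{iu}:=\omega_{iu}v_i .
\]
Let $\ell_i$, $i\in I$, be independent random convex functions with $\ell_i(0)=0$ and Lipschitz constants $\sum_u\omega_{iu}$. Suppose that for some $B\ge0$,
\[
 \sum_{i\in I}\Ex\ell_i(v_i) \ \ge \ N(v)/12-B\quad\text{for all }v\in V .
\]
If $c_0=(96e^3)^{-2}$, then with probability at least $1-1/n$, every $v\in V$ with $\sum_i\ell_i(v_i)\le0$ satisfies $N(v)\le C(B+KpL)$.
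\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:convex}]
Let $P_u$ be the projection of Lemma~\ref{lem:weights} for the weights $w_i(I,u)$. It fixes the vector $(z_{iu})_{i\in I}$. We treat the entries with $|z_{iu}|\le u$ and $|z_{iu}|>u$ separately. For $N(v)\le r$ this gives
\[
 \sum_{i,u}\xi_iz_{iu} \ = \ \sum_{i,u}(P_u\xi)_i\,z_{iu}
 \ \le \ \sqrt r\,\Bigl(\sum_u|P_u\xi|^2\Bigr)^{1/2}+r\max_{i,u}\frac{|(P_u\xi)_i|}u .
\]
Write $\|W\|_L=(\Ex|W|^L)^{1/L}$. By Khintchine's inequality, $\|(P_u\xi)_i\|_L^2\le L(P_u)_{ii}\le c_0u^2$. Minkowski's inequality and $(nK)^{1/L}\le e^2$ show that the right side above has $\|\cdot\|_L$-norm at most $\sqrt{rKpL}+e^2\sqrt{c_0}\,r$. By (A) with $\Psi(t)=t^L$ and Markov's inequality, with probability at least $1-e^{-L}\ge1-1/n$,
\[
 \sup_{N(v)\le r}\ \sum_i\bigl(\Ex\ell_i(v_i)-\ell_i(v_i)\bigr) \ \le \ 2e\sqrt{rKpL}+r/48 .
\]
Choose $r=C(B+KpL)$ so large that $2e\sqrt{rKpL}+B\le r/48$. Then $\sum_i\ell_i(v_i)\ge r/24>0$ whenever $N(v)=r$. If $N(v)>r$, then $N(tv)=r$ for some $t\in(0,1)$, and convexity yields $\sum_i\ell_i(v_i)\ge t^{-1}\sum_i\ell_i(tv_i)>0$.
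\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:convex}]
The left side of the assertion is at most $2n$, so we may assume that $C_1u_*\le1/2$. We shall take $C_1\ge12$, so that $1/n\le u_*\le1/24$.

\emph{Step 1$'$.} Write $u=u_*$. Let $[a,b]$ be a shortest interval with $F$-mass $4u$, and let $s:=b-a$. By continuity of $F$ we have $s>0$ and $Q_F(s)\le4u$. Choose $\gamma$ in the grid with $F(a)+u\le\gamma\le F(b)-u$, and $c\in[a,b]$ with $F(c)=\gamma$. For $i\in J_0$ put $\omega_{iu}=w_i(J_0,u)u/s$ and
\[
 \ell_i(t) \ := \ \omega_{iu}\bigl(\rho_\gamma(\eps_i-c-t)-\rho_\gamma(\eps_i-c)\bigr).
\]
Then
\[
 \Ex\ell_i(t) \ = \ \omega_{iu}\int_0^t\bigl(F(c+y)-\gamma\bigr)\,dy
 \ \ge \ \omega_{iu}\,u\,(|t|-s) \ \ge \ u|\omega_{iu}t|-u^2 .
\]
So Lemma~\ref{lem:convex} applies with $K=1$ and $B=nu^2$. With probability at least $1-1/n$, the vector $v:=m_\gamma-\mu-c\one$ satisfies $N(v)\le Cnu^2$. Since $u|z|\le\min(z^2,u|z|)+u^2$, it follows that $\sum_{i\in J}|v_i|/s\le Cn$. By subadditivity of $Q_F$,
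\[
 \sum_{i\in J}Q_F(v_i) \ \le \ 4u\sum_{i\in J}\bigl(1+|v_i|/s\bigr) \ \le \ Cnu .
\]
The choice of $u_*$ ensures that at most $n/6$ weights differ from $1$, so $\#J\ge n/6$. Apply Lemma~\ref{lem:pilot} with $m^*=m_\gamma$, $F^*=F(\cdot+c)$ and $x=\log n$. With probability at least $1-2/n$ there is a $c'$ such that
\begin{equation}
\label{eq:pilot2}
 \|\tilde F-F(\cdot+c')\| \ \le \ \delta \ := \ C_2u_* ,
\end{equation}
where $C_2\ge1$ is universal. We set $C_1:=12C_2$.

\emph{Step 2$'$.} Condition on $(Y_i)_{i\in J_0}$ and assume \eqref{eq:pilot2}. Every $u\in\UU$ satisfies $u\ge12\delta$, while the atoms of $\tilde F$ have mass at most $2\delta$. So all $s_u$ are positive. Note that $K:=\#\UU\le\log_2n$. For $i\in I$ put
\[
 \ell_i(t) \ := \ \sum_{u\in\UU}\omega_{iu}\bigl(\Lambda_u(\eps_i-c'-t)-\Lambda_u(\eps_i-c')\bigr),
\]
with $\omega_{iu}$ as in Lemma~\ref{lem:convex}. Since $\chi_u$ has total variation $1$, the derivative of $t\mapsto\Ex\Lambda_u(\eps_i-c'-t)$ differs by at most $\delta$ from
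\[
 \int\bigl(\chi_u(y)-\chi_u(y-t)\bigr)\,\tilde F(dy).
\]
The integrand is zero or has the sign of $t$. On $[a_u,b_u]$ its modulus is at least $\min(|t|/s_u,1)/3$. Integrating over $t$ and using $w_i(I,u)\le1$, we obtain
\[
 \Ex\ell_i(v_i) \ \ge \ \sum_u\Bigl(\frac{\min(z_{iu}^2,u|z_{iu}|)}6-\delta|z_{iu}|\Bigr)
 \ \ge \ \sum_u\Bigl(\frac{\min(z_{iu}^2,u|z_{iu}|)}{12}-3\delta^2\Bigr).
\]
So Lemma~\ref{lem:convex} applies with $B=3nK\delta^2\le CKpL$. With probability at least $1-1/n$, the vector $v:=\hat m-\mu-c'\one$ satisfies $N(v)\le CKpL$.

A pair $(i,u)$ with $w_i(I,u)=1$ and $|v_i|>s_u$ contributes at least $u^2$ to $N(v)$. For each $u$, at most $8pL/(c_0u^2)$ weights differ from $1$. Hence
\[
 \sum_{i\in I}\sum_{u\in\UU}u^2\,1_{[|v_i|>s_u]} \ \le \ CKpL .
\]
If $Q(v_i)>\min\UU$, the largest $u\in\UU$ with $u<Q(v_i)$ satisfies $Q(v_i)\le2u$, and $|v_i|>s_u$ by \eqref{eq:short}. As $\min\UU<24\delta$, we conclude that
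\[
 \sum_{i\in I}\|\tilde G_i-G_i\|^2 \ \le \ \sum_{i\in I}\bigl(Q(v_i)+\delta\bigr)^2
 \ \le \ C\bigl(n\delta^2+KpL\bigr) \ \le \ CpL^2 .
\]
The exceptional events have probability at most $3/n$ and contribute at most $3$ to the expectation. The other half is treated in the same way. Finally,
\[
 |\tilde R_i-nF(\eps_i)| \ \le \ n\|\tilde G_i-G_i\|
 \quad\text{and}\quad
 \Ex\bigl(R_i-nF(\eps_i)\bigr)^2 \ = \ (n+1)/6 ,
\]
which gives the bound for the ranks.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Baraud, Y. (2021). Tests and estimation strategies associated to some loss functions. \emph{Probab. Theory Related Fields} 180. arXiv:2003.12544.

Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} 207.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

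Clarkson, K.L. and Shor, P.W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4.

Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. \emph{Proc. ICML}. arXiv:2009.14774.

D\"umbgen, L. (2016). (Ab)Using regression for data adjustment. Technical Report 78, IMSV, University of Bern. arXiv:1202.1964 (first version 2012).

D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39.

Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27.

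Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35.

Jambulapati, A., Lee, J.R., Liu, Y.P. and Sidford, A. (2024). Sparsifying generalized linear models. \emph{Proc. STOC}. arXiv:2311.18145.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Koul, H.L. (1969). Asymptotic behavior of Wilcoxon type confidence regions in multiple linear regression. \emph{Ann. Math. Statist.} 40.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Loynes, R.M. (1980). The empirical distribution function of residuals from generalised regression. \emph{Ann. Statist.} 8.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24.

Manski, C.F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51.

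Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\end{document}
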